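# Robust Query Answering in Tables with Nulls and Functional Dependencies: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when queries on a slightly inconsistent table with nulls and functional dependencies can be answered in polynomial time so that the answers are jointly consistent and include almost all rows. The question does not presuppose repairs or any other semantics. Fix the dependencies and the admissible patterns of nulls, and allow repeated rows. Assuming P ≠ NP, we show that this is possible if and only if the m-Chase of Laurent and Spyratos, run on the normalized dependencies, detects every inconsistency. Our NP-hardness results use the Unique Games Theorem (a 2026 preprint). The other results are unconditional.

We give: (a) a decidable criterion for the m-Chase to detect every inconsistency; (b) when it does, a polynomial algorithm that loses an $O(1/\log(1/\varepsilon))$ fraction of the rows if deleting an $\varepsilon$ fraction restores consistency; (c) when it does not, NP-hardness of keeping the loss below a fixed constant, however small $\varepsilon>0$ is; and (d) the strongest form of (c) when nulls are unrestricted: it is NP-hard to find a consistent $\varepsilon$ fraction of a duplicate-free table in which a $1-\varepsilon$ fraction is consistent.

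## 1 Introduction

A table assembled from several sources usually has missing values and a few wrong rows. Consistent query answering [1] starts from the expectation that the wrong rows should not make the others useless. Its usual definition, through repairs, is often intractable [5]. Laurent and Spyratos [19] therefore proposed a semantics without repairs. It is computed in polynomial time by their *m-Chase*, which copies constants along functional dependencies and records the cells that receive two of them.

Their proposal raises a general question: once we are free to choose the semantics, how much of an inconsistent table can a polynomial algorithm recover? We impose only two requirements. The answers must be *coherent*: they can all be true together. They must also be *robust*: if few rows are wrong, most rows are returned.

Without nulls, both are easy to meet. Repeatedly deleting two conflicting rows deletes at most twice as many rows as necessary [21]. To see what changes with nulls, consider the following table, with dependencies $Emp\to Dept$, $Proj\to Dept$ and $Dept\,Role\to Sal$.

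| | $Emp$ | $Proj$ | $Dept$ | $Role$ | $Sal$ |
|---|---|---|---|---|---|
| 1 | $e$ | $p$ | | $r$ | $s$ |
| 2 | $e$ | $p'$ | | $r'$ | $s$ |
| 3 | $e'$ | $p'$ | | $r$ | $s'$ |

*Figure 1: An inconsistency carried by nulls.*

Rows 1 and 2 have the same unknown department, and so do rows 2 and 3. Hence rows 1 and 3 must have the same salary, and the table is inconsistent. Yet any two rows are consistent. The m-Chase reports nothing, even if all implied dependencies are added, because there is no department to copy. So the agreement between the m-Chase and the standard chase noted in [19] holds for the chase that only copies constants, but not for the chase that also equates nulls.

This might look like a small defect, since the full chase still tests consistency in polynomial time [11]. We show that it marks the exact limit of robust query answering. Our contributions are the following.

1. We characterize the database schemes on which the m-Chase detects every inconsistency. We call them *faithful*.
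2. For each faithful scheme, we give a coherent and robust polynomial procedure.
3. For every other scheme, we show that no such procedure exists unless P = NP. This uses the Unique Games Theorem [22] and tables with repeated rows.
4. When nulls are unrestricted, as in [19], we obtain the strongest form of this hardness, on duplicate-free tables. For the dependencies of Figure 1, it is NP-hard to find 1% of consistent rows in a table of which 99% is consistent.
5. We show, unconditionally, that the faithful schemes are exactly those in which every table far from consistency contains a conflict of bounded size.

Section 2 gives the definitions and the two main theorems. Section 3 presents the criterion, Section 4 the algorithm, and Section 5 the lower bound. Section 6 treats unrestricted nulls. Section 7 discusses related work, and Section 8 concludes.

## 2 The Model and the Main Results

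### 2.1 Terminology and Notation

Let $U$ be a finite set of attributes with infinite domains. A *tuple* $t$ is a partial function on $U$ with nonempty domain $sch(t)$, called its schema. It is *total* if $sch(t)=U$. The *agree set* $ag(s,t)$ consists of the attributes on which $s$ and $t$ are both defined and equal.

Let $FD$ be a set of dependencies $X\to A$ with $X\neq\emptyset$. We write $X^+$ for the closure of $X$ under $FD$, and call $X$ *closed* if $X=X^+$. Intersections of closed sets are closed. A set of total tuples satisfies $FD$ exactly when all its agree sets are closed.

A *table* is a finite family of rows, each carrying a tuple. Two rows may carry the same tuple, as when two sources report the same fact. A *scheme* is a pair $(\mathcal R,FD)$, where $\mathcal R$ is a nonempty set of schemas. An *$\mathcal R$-table* is a table whose rows have their schemas in $\mathcal R$. Thus $\mathcal R$ may list the relations behind a universal relation interface. Nulls are *unrestricted* if $\mathcal R$ contains all nonempty subsets of $U$. In statements about algorithms on tables, the scheme is fixed.

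**Definition 1.** A *completion* of $T$ extends each row $t$ to a total tuple $\bar t$ so that these tuples satisfy $FD$. A table is *consistent* if it has a completion. The *error* $err(T)$ of a nonempty table is the least fraction of its rows whose deletion leaves a consistent table. □

This is weak instance consistency [11]. It reads a null as a value that exists but is unknown.

### 2.2 The m-Chase

As in [20], we run the m-Chase on the *normalized* dependencies: all implied $X\to A$ with $A\notin X$ and $X$ minimal. Each cell holds a set of values, initially empty for a null and a singleton otherwise. A *round* applies the following rule simultaneously to all rows $s,t$ and all normalized $X\to A$:

> If the cells of $s$ and $t$ intersect on every attribute of $X$, add the $A$-values of $t$ to those of $s$.

A table *passes* if no cell ever holds two values. (The algorithm of [19] also discards subsumed rows, which does not affect this outcome.)

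Call a family of tuples *stable* if, for any two members $s,t$ and any $A\in ag(s,t)^+$, either $A\in ag(s,t)$ or both tuples are undefined on $A$.

**Lemma 1.** *A table passes if and only if its rows can be extended to a stable family. In particular, every consistent table passes.*

*Proof.* If the table passes, the final state of the m-Chase is stable. Conversely, let $t\mapsto t^\circ$ be a stable extension. By induction on the rounds, every value in the $A$-cell of a row $t$ equals $t^\circ.A$. Finally, a completion is stable. □

**Definition 2.** A scheme is *faithful* if every $\mathcal R$-table that passes is consistent. □

### 2.3 Coherent and Robust Answers

**Definition 3.** An *answering procedure* takes an $\mathcal R$-table $T$ and a query `select` $X$ `from` $T$, and returns a finite set of tuples with schema $X$.

- It is *coherent* if, for every $T$, the union of its answers to all these queries is consistent.
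- It is *robust* if there is a function $g$, with $g(\varepsilon)\to0$ as $\varepsilon\to0$, such that whenever $err(T)\le\varepsilon$, all but a $g(\varepsilon)$ fraction of the rows $t$ occur in the answer for $X=sch(t)$. □

Any semantics whose answers all hold in some one repair is coherent, whatever the notion of repair. Robustness asks for more than classical consistent answers provide, since one row in conflict with all others excludes every row from those answers.

**Theorem 1.** *For every scheme, the following are equivalent.*

1. *The scheme has no obstruction (Definition 5). This is decidable in time $2^{O(|U|)}$.*
2. *The scheme is faithful.*
3. *For every $\varepsilon>0$ there is $L$ such that every $\mathcal R$-table of error greater than $\varepsilon$ has an inconsistent sub-table of at most $L$ rows.*

*If they hold, there is a coherent and robust polynomial procedure with $g(\varepsilon)=O(1/\log(1/\varepsilon))$.*

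*If they fail, then, given the Unique Games Theorem, there is $\delta>0$ such that for every $\varepsilon\in(0,\delta)$ it is NP-hard to distinguish $\mathcal R$-tables of error at most $\varepsilon$ from those of error at least $\delta$. In this case no polynomial procedure is coherent and robust, unless* P = NP.

**Theorem 2.** *Suppose that nulls are unrestricted and the scheme is not faithful. There is a schema $S$ such that the following hold, for every $\varepsilon\in(0,1/2)$, among duplicate-free tables whose rows all have schema $S$.*

1. *Given the Unique Games Theorem, it is NP-hard to distinguish error at most $\varepsilon$ from error at least $1-\varepsilon$.*
2. *For every $L$, some table has error at least $1-\varepsilon$ although any $L$ of its rows are consistent.*

## 3 Faithful Schemes

### 3.1 Links and Obstructions

We first describe which schemas a row can acquire, and on which attributes two rows can be forced to agree.

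**Definition 4.** The set $\mathcal P$ of *patterns* is the least set containing $\mathcal R$ such that $S\cup(X^+\cap S')\in\mathcal P$ whenever $S,S'\in\mathcal P$ and $X\subseteq S\cap S'$.

A *link* is a triple $(S,P,S')$ with $S,S'\in\mathcal P$, $P$ closed and $P\cap S=P\cap S'$. The *derivable* links are generated by three rules.

- **L1.** A link $(S,P,S')$ with $P=(P\cap S)^+$ is derivable.
- **L2.** If $(S,P,S')$ and $(S',Q,S'')$ are derivable, so is $(S,P\cap Q,S'')$.
- **L3.** If $(S,P,S')$ and $(S,Q,S')$ are derivable and $(S,(P\cup Q)^+,S')$ is a link, then it is derivable. □

By induction, the reverse of a derivable link is derivable. Hence, by L2, if $(S,P,S')$ is derivable then so are $(S,P,S)$ and $(S',P,S')$.

**Definition 5.** An *obstruction* is a pair of derivable links $(S,C,S)$ and $(S,Z,S)$ such that
$$C\cap S\subseteq Z\qquad\text{and}\qquad (C\cup Z)^+\cap S\not\subseteq Z.\qquad\square$$

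There are at most $2^{3|U|}$ links, so saturating the rules decides the existence of an obstruction in time $2^{O(|U|)}$.

**Example 1.** In Figure 1, let $S=U\setminus\{Dept\}$. Rule L1 gives links from $S$ to $S$ for $\{Emp,Dept\}$, $\{Proj,Dept\}$ and $Z=\{Role\}$. Rule L2 gives one for $C=\{Dept\}$. Since $Sal\in(C\cup Z)^+$, this is an obstruction. □

**Proposition 1.** *A scheme with no obstruction is faithful.*

*Proof.* Let $T$ pass, and fix a stable extension $t\mapsto t^\circ$. As long as this changes something, choose rows $s,t$ and extend $s$ by the values of $t$ on $ag(s,t)^+\cap sch(t)$. By stability, each row remains a sub-tuple of its fixed extension, so no values clash. Each schema remains in $\mathcal P$, and the final family is stable. We may therefore assume that $T$ is stable, with schemas in $\mathcal P$.

Consider rows $s,t$ with schemas $S,S'$, and let $K=ag(s,t)$. Call $P$ a *bond* between them if $(S,P,S')$ is derivable and $P\cap S\subseteq K$. By stability and L1, $K^+$ is a bond.

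Let $Z$ be a maximal bond containing $K^+$, and let $C$ be any bond. Then $C\cap S\subseteq K=Z\cap S$. The links $(S,C,S)$ and $(S,Z,S)$ are derivable and do not form an obstruction, so $(C\cup Z)^+\cap S=K$. Likewise $(C\cup Z)^+\cap S'=K$. By L3, $(C\cup Z)^+$ is a bond, and hence $C\subseteq Z$. So there is a largest bond $\beta(s,t)$, and it meets both $S$ and $S'$ exactly in $K$.

By L2, $\beta(s,t)\cap\beta(t,r)\subseteq\beta(s,r)$. Thus, for each attribute $A$, the condition "$s=t$ or $A\in\beta(s,t)$" is an equivalence relation on rows. On rows defined on $A$, it is equality of $A$-values. It never relates such a row to one undefined on $A$. Fill the nulls of column $A$ with one new value per class. Distinct rows $s,t$ then have the closed agree set $\beta(s,t)$, so we have a completion. □

### 3.2 Simulating Patterns and Links

For the converse, we show that $\mathcal R$-tables can simulate patterns and derivable links without side effects. *Fresh* constants are reserved for one use of a construction. Since domains are infinite, any values used to fill nulls elsewhere can be renamed to avoid them.

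**Lemma 2.** *A row with schema in $\mathcal P$ can be replaced by a nonempty list of rows with schemas in $\mathcal R$, of length bounded in terms of the scheme, without changing whether a table containing it is consistent. The list depends only on the row and on fresh constants.*

*Proof.* By induction on the definition of $\mathcal P$, it suffices to treat one step. Let $t$ have schema $S\cup(X^+\cap S')$, with $X\subseteq S\cap S'$. Replace $t$ by its restriction $t.S$ and a row $t'$ of schema $S'$ that equals $t$ on $X^+\cap S'$ and is fresh elsewhere.

In a completion of the new table, these two rows agree on $X$ and hence on $X^+$. So the completion of $t.S$ extends $t$.

Conversely, take a completion of the old table. Complete $t.S$ by $\bar t$, and complete $t'$ by the values of $\bar t$ on $X^+$ and new values in its other nulls. The agree set of this tuple with an old tuple $w$ is $X^+\cap ag(\bar t,w)$, which is closed. □

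**Lemma 3.** *Let $(S,P,S')$ be derivable, and let $s,t$ have schemas $S,S'$ and agree on $P\cap S$. There is a list $G$ of rows with schemas in $\mathcal P$, of length bounded in terms of the scheme and built from values of $s,t$ and fresh constants, such that:*

*(a) in every completion of $s$, $t$ and $G$, the tuples $\bar s,\bar t$ agree on $P$;*

*(b) if a finite relation $W$ satisfies $FD$, avoids the fresh constants, and contains total extensions $\bar s,\bar t$ of $s,t$ that agree on $P$, then total extensions of the rows of $G$ can be added to $W$ without violating $FD$.*

We call $G$ a *$P$-connector* between $s$ and $t$.

*Proof.* We use induction on the derivation, noting that the statement is symmetric in $s$ and $t$. For L1, take $G$ empty. For L3, take the two connectors together.

For L2, let the premises be $(S,P,S')$ and $(S',Q,S'')$, so that $t$ now has schema $S''$. Insert five rows between $s$ and $t$, as shown below. The entries $\alpha_A,\beta_A,\gamma^i_A$ are distinct fresh constants, and each row is restricted to its schema.

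| | $r_1$ | $r_2$ | $r_3$ | $r_4$ | $r_5$ |
|---|---|---|---|---|---|
| schema | $S'$ | $S''$ | $S'$ | $S$ | $S'$ |
| $A\in P\cap Q$ | $s.A$ | $s.A$ | $s.A$ | $s.A$ | $s.A$ |
| $A\in P\setminus Q$ | $s.A$ | $\alpha_A$ | $\beta_A$ | $\beta_A$ | $\beta_A$ |
| $A\in Q\setminus P$ | $\beta_A$ | $\beta_A$ | $\beta_A$ | $\alpha_A$ | $t.A$ |
| other $A$ | $\gamma^1_A$ | $\gamma^2_A$ | $\gamma^3_A$ | $\gamma^4_A$ | $\gamma^5_A$ |

The required values of $s$ and $t$ are defined, because $P\cap S=P\cap S'$ and $Q\cap S'=Q\cap S''$. Between consecutive rows of $s,r_1,\dots,r_5,t$, put connectors for $P,Q,Q,P,P,Q$, in this order. They exist by induction, and together they force agreement on $P\cap Q$. This proves (a).

For (b), define total tuples $\bar r_i$ by the same array, with $\bar s,\bar t$ in place of $s,t$. Two of $\bar r_1,\bar r_2,\bar r_3$ have agree set $Q$. Two of $\bar r_3,\bar r_4,\bar r_5$ have agree set $P$. The remaining pairs have agree set $P\cap Q$. The agree set with $w\in W$ is $P\cap ag(\bar s,w)$ for $\bar r_1$, $Q\cap ag(\bar t,w)$ for $\bar r_5$, and $P\cap Q\cap ag(\bar s,w)$ for the other three.

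All these sets are closed, so the five tuples can be added to $W$. Now apply (b) to the six connectors in turn. □

## 4 Computing Robust Answers

Let $\ell=|U|$. The algorithm deletes conflicts that appear early, and then stops the m-Chase at a round in which little happens.

**Lemma 4.** *Given $T$ and $r\ge1$, one can find, in time polynomial in $|T|$ and $r$, either an inconsistent sub-table of at most $2(2\ell)^r$ rows, or at most $\ell|T|/r$ rows whose deletion leaves a table that passes.*

*Proof.* Run $r$ rounds. With each value in each cell, keep a *support*: a sub-table on which the m-Chase already puts that value in that cell. An initial value is supported by its row. A rule application uses $2|X|+1\le2\ell$ earlier values, and we take the union of their supports. Supports therefore have at most $(2\ell)^r$ rows. If some cell gets two values, the union of their supports does not pass, so it is inconsistent by Lemma 1.

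Otherwise each cell changes at most once, and some round $i\le r$ changes at most $\ell|T|/r$ rows. Delete those rows. Round $i$ changes none of the others, so their states before that round form a stable family. By Lemma 1, the remaining table passes. □

**Algorithm 1.** For each $r=1,\dots,\ell|T|+1$, start from $T$ and do the following.

1. While Lemma 4 returns an inconsistent sub-table, delete all rows of that sub-table.
2. When it returns the second outcome, delete the indicated rows and call the result $T_r$.

Output the largest $T_r$.

**Proposition 2.** *For every scheme, Algorithm 1 runs in polynomial time and outputs a sub-table that passes. With $\varepsilon=err(T)$, it deletes nothing if $\varepsilon=0$, and an $O(1/\log(1/\varepsilon))$ fraction of the rows otherwise.*

*If the scheme is faithful, then it has a coherent and robust polynomial procedure with this loss, and condition 3 of Theorem 1 holds with $L=2(2\ell)^{\lceil\ell/\varepsilon\rceil}$.*

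*Proof.* For fixed $r$, the inconsistent sub-tables deleted in step 1 are disjoint, so there are at most $\varepsilon|T|$ of them. The fraction of rows deleted is thus at most
$$2(2\ell)^r\varepsilon+\ell/r .$$
If $\varepsilon=0$, the last value of $r$ deletes nothing. Otherwise $\varepsilon\ge1/|T|$, and we may assume that $\varepsilon$ is small. Then $r=\lfloor\log(1/\varepsilon)/(2\log2\ell)\rfloor$ is among the values tried, and it gives the bound $2\sqrt\varepsilon+\ell/r=O(1/\log(1/\varepsilon))$.

In a faithful scheme the output is consistent. Answer each query by running the m-Chase on the output and projecting the rows that are defined on $X$. Every retained row is returned, and all answers hold in any completion of the output.

Finally, let $err(T)>\varepsilon$ and $r=\lceil\ell/\varepsilon\rceil$. In a faithful scheme the second outcome of Lemma 4 is then impossible, which gives condition 3. □

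This procedure commits to one large consistent sub-table. Its answers need not hold in every repair.

## 5 Schemes That Are Not Faithful

### 5.1 Unique Games

A *game* $\mathcal G$ over a finite abelian group $\Gamma$ is a bipartite multigraph with edge set $E$, together with an element $c_e\in\Gamma$ for each edge. We write edges as $e=(u,v)$, with $u$ on the left. A labeling $\lambda$ of the vertices by elements of $\Gamma$ *satisfies* $e$ if $\lambda(v)=\lambda(u)+c_e$. Let $val(\mathcal G)$ be the largest fraction of edges satisfied by one labeling.

**Unique Games Theorem** [22]. *For every $\eta\in(0,1/2)$ there is a finite abelian group $\Gamma$ such that it is NP-hard to distinguish games over $\Gamma$ of value at least $1-\eta$ from games of value at most $\eta$.*

This is Khot's conjecture [15] with translation constraints, a form known to be equivalent to it [16]. We use it only as the source of NP-hardness. We also need two standard facts.

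**Lemma 5.** *For each vertex $w$ and each edge $f$ at $w$, let $\chi_{w,f}$ be an injective partial map from $\Gamma$ to a set of colors. Choose $e=(u,v)$ uniformly. Then choose, uniformly and independently, an edge $e'$ at $u$, an edge $e''$ at $v$, and $a\in\Gamma$. Then*
$$\Pr\big[\chi_{u,e'}(a)\text{ and }\chi_{v,e''}(a+c_e)\text{ are defined and equal}\big]\le2\,val(\mathcal G).$$

*Proof.* Let each vertex $w$ independently pick a uniform incident edge, and call the corresponding map $\chi_w$. Order the colors uniformly at random. Give $w$ the label whose color comes first, or any label if $\chi_w$ is empty.

Suppose that $n_e$ labels $a$ satisfy $\chi_u(a)=\chi_v(a+c_e)$. Their colors are distinct, and the two maps use at most $2|\Gamma|$ colors. With probability at least $n_e/(2|\Gamma|)$, one of these $n_e$ colors is the first used by either map, and then $e$ is satisfied. Averaging proves the claim. □

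**Lemma 6.** *For all $\eta>0$ and $L$, some game has value at most $\eta$ although any $L$ of its edges can be satisfied together.*

*Proof.* Take $|\Gamma|\ge2/\eta$ and a bipartite graph of girth greater than $L$, with $n$ vertices and $|E|>2n\ln|\Gamma|/\eta^2$. Such graphs exist [8]. Choose the $c_e$ uniformly and independently. By Hoeffding's inequality, the value exceeds $\eta$ with probability at most $|\Gamma|^n\exp(-\eta^2|E|/2)<1$. Any $L$ edges form a forest, so they can be satisfied together. □

### 5.2 From Obstructions to Hard Tables

**Proposition 3.** *Suppose the scheme has an obstruction. There are constants $\kappa,\delta>0$, depending only on the scheme, and a construction of an $\mathcal R$-table $T$ from a game $\mathcal G$, polynomial in $|E||\Gamma|$, such that:*

1. *$err(T)\le\kappa(1-val(\mathcal G))$;*
2. *if any $2L$ edges can be satisfied together, then any $L$ rows are consistent;*
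3. *if $val(\mathcal G)\le1/4$, then $err(T)\ge\delta$.*

*Proof.* Let the obstruction be $(S,C,S)$, $(S,Z,S)$, and fix $B\in((C\cup Z)^+\cap S)\setminus Z$. Note that $B\notin C$. For each $(e,a)\in E\times\Gamma$, create a row of schema $S$, called a *terminal*. Its $A$-value is $0$ for $A\in C$, is $e$ for $A\in Z\setminus C$, and is $(e,a)$ otherwise. There are $n=|E||\Gamma|$ terminals.

Writing $e=(u,v)$, partition the terminals in three ways: by $e$, by $(u,a)$, and by $(v,a+c_e)$. On each class, put a graph of degree at most $d$ in which every set $Y$ of at most half the vertices has at least $h|Y|$ outgoing edges. For suitable absolute constants $d,h>0$, such expanders of every size can be built in polynomial time (see [7]). We call their edges *wires*.

Put a $Z$-connector on each wire of the first partition, and a $C$-connector on each wire of the other two. Finally, replace all rows as in Lemma 2. This gives $T$. A terminal and its incident connectors account for at most a constant number $\kappa$ of rows, so $n\le|T|\le\kappa n$. By Lemma 2, the consistency of any set of whole terminals and connectors can be examined before the replacement.

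**1 and 2.** Let $\lambda$ satisfy $E'\subseteq E$. Keep the terminals with $e\in E'$ and the connectors between them. For a kept terminal, let
$$z=a-\lambda(u)=a+c_e-\lambda(v).$$
Complete it with $0$ on $C\cap Z$, $e$ on $Z\setminus C$, $z$ on $C\setminus Z$, and $(e,a)$ elsewhere. This extends the terminal, because $C\setminus Z$ is disjoint from $S$.

Two distinct terminals have agree set $Z$ if they share $e$, agree set $C$ if they share $z$, and agree set $C\cap Z$ otherwise. These sets are closed. Terminals joined by a $Z$-connector share $e$, and those joined by a $C$-connector share $z$. By Lemma 3(b), the kept table is consistent.

At most $\kappa|\Gamma||E\setminus E'|$ rows were dropped, which gives item 1. Any given $L$ rows are kept as soon as $E'$ contains a certain set of at most $2L$ edges, which gives item 2.

**3.** Delete $\xi|T|$ rows, where $\xi=err(T)$, to obtain a consistent table. Fix a completion of the terminals and connectors that lost no row. Call a wire *broken* if its connector or one of its ends lost a row. At most $3d\xi\kappa n$ wires are broken.

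Call a terminal *good* if it lost no row and, in each of its three classes, it lies in a component of unbroken wires containing more than half the class. Any smaller component $Y$ has at least $h|Y|$ broken wires leaving it, and each wire leaves at most two components. So at most $\kappa'\xi n$ terminals are not good, where $\kappa'=\kappa(1+6d/h)$.

The *color* of a good terminal is the restriction of its completion to $C$. By Lemma 3(a), good terminals in one class of the second or third partition have the same color. Distinct good terminals with the same $e$ agree on $Z$ and differ on $B\in(C\cup Z)^+$, so they have different colors.

Let $\chi_{u,f}(a)$ be the color of $(f,a)$, and let $\chi_{v,f}(b)$ be the color of $(f,b-c_f)$, whenever these terminals are good. These maps are injective. In the experiment of Lemma 5, each of the terminals
$$(e',a),\qquad(e,a),\qquad(e'',\,a+c_e-c_{e''})$$
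is uniformly distributed. If all three are good, they have the same color. Hence $1-3\kappa'\xi\le2\,val(\mathcal G)\le1/2$, and we can take $\delta=1/(6\kappa')$. □

**Proof of Theorem 1.** Proposition 1 gives $1\Rightarrow2$. Proposition 2 gives $2\Rightarrow3$ and the procedure. If there is an obstruction, Lemma 6 and Proposition 3 give, for every $L$, a table of error at least $\delta$ in which any $L$ rows are consistent. Hence $3\Rightarrow1$.

NP-hardness follows from Proposition 3 with $\eta=\min(1/4,\varepsilon/\kappa)$. Finally, the rows returned by a coherent procedure form a consistent sub-table. If the procedure is also robust, choose $\varepsilon<\delta$ with $g(\varepsilon)<\delta$. Counting the returned rows then distinguishes the two cases. □

## 6 Tables with Unrestricted Nulls

### 6.1 Flat Obstructions

When nulls are unrestricted, connectors can be avoided.

**Definition 6.** A *flat obstruction* consists of a set $N\subseteq U$ and closed sets $P_1,\dots,P_k,Z$, with $k\ge1$, such that:

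- $N\subseteq P_i=(P_i\setminus N)^+$ for every $i$;
- $P_1\cap\dots\cap P_k\subseteq Z\cup N$;
- $Z\cup N$ is not closed. □

**Lemma 7.** *If some table passes and is inconsistent, there is a flat obstruction.*

*Proof.* Suppose there is none. We show that every stable family has a completion. For each attribute $A$, join rows $s,t$ if $A\in ag(s,t)^+$. By stability, joined rows have the same $A$-value or are both undefined on $A$. Fill the nulls of column $A$ with one new value per connected component.

Take distinct rows $s,t$. Let $K$ and $Y$ be their agree sets before and after filling, so that $K^+\subseteq Y$. Let $Z$ be a maximal closed set with $K\subseteq Z\subseteq Y$, and suppose that $A\in Y\setminus Z$.

Both rows were undefined on $A$, and there is a path $s=s_0,\dots,s_k=t$ such that $A$ belongs to every $P_i=ag(s_{i-1},s_i)^+$. Here agree sets and schemas refer to the rows before filling. Put $C=\bigcap_iP_i$ and $N=C\setminus sch(s)$.

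By stability, each attribute of $N$ is undefined along the whole path, and each attribute of $C\setminus N$ has one value along the whole path. Thus $P_i=(P_i\setminus N)^+$, $C\setminus N\subseteq K\subseteq Z$ and $A\in N\subseteq Y$. As there is no flat obstruction, $Z\cup N$ is closed. This contradicts the maximality of $Z$. So $Y=Z$ is closed. □

### 6.2 The Optimal Gap

Fix a flat obstruction, and let $C=\bigcap_iP_i$. Since $C\subseteq Z\cup N\ne U$, we may discard any $P_i$ equal to $U$. Fix $B\in(Z\cup N)^+\setminus(Z\cup N)$, and put $\theta=2^{-k}/(k+1)$.

**Proposition 4.** *For each fixed $m\ge1$, one can construct from a game $\mathcal G$, in time polynomial in $|E||\Gamma|$, a duplicate-free table $T$ whose rows have schema $U\setminus N$, such that $\mu=1-err(T)$ satisfies*
$$val(\mathcal G)^m\le\mu\qquad\text{and}\qquad\mu^{k+3}\le(1-\theta)^m+2\,val(\mathcal G).$$
*If any $mL$ edges can be satisfied together, then any $L$ rows of $T$ are consistent.*

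*Proof.* **The table.** Let $\Omega=E\times\{0,\dots,k\}$. Think of $\omega=(e,j)$, with $e=(u,v)$, as $k$ tokens of which the first $j$ have crossed from $u$ to $v$. For $1\le i\le k$, define
$$(w_i(\omega),d_i(\omega))=\begin{cases}(v,c_e)&\text{if }i\le j,\\(u,0)&\text{if }i>j.\end{cases}$$
Let $f_1(\omega)=(e,w_1(\omega))$, and let $f_i(\omega)=w_i(\omega)$ for $i\ge2$.

There is one row for each $(\boldsymbol\omega,a)\in\Omega^m\times\Gamma$. Its $i$-th *position* is $(f_i(\omega_1),\dots,f_i(\omega_m))$, and its $i$-th *label* is $a+\sum_ld_i(\omega_l)$. For $A\in U\setminus N$, its $A$-value is a list with one entry for each $i$ such that $A\notin P_i$. That entry is the $i$-th position if $A\in Z$, and the $i$-th position together with the $i$-th label if $A\notin Z$.

As $N\subseteq P_i\ne U$, every position appears in some column, and the positions determine $\boldsymbol\omega$. As $B\notin C\cup Z$, the $B$-value contains a label, which then determines $a$. So the table is duplicate-free.

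**The lower bound.** Let $\lambda$ satisfy $E'\subseteq E$, and keep the rows whose $m$ edges lie in $E'$. For such a row, put $z=a-\sum_l\lambda(u_l)$, where $u_l$ is the left end of its $l$-th edge. Its $i$-th label equals $z+\sum_l\lambda(w_i(\omega_l))$. Thus, given the $i$-th position, the $i$-th label and $z$ determine each other.

Fill the columns of $N\cap Z$ with $0$ and those of $N\setminus Z$ with $z$. Recall that $C\setminus N\subseteq Z$. Two kept rows now agree on $A$ exactly when both of the following hold:

- $A\in P_i$ for every $i$ at which their positions differ;
- $A\in Z$, or they have the same $z$.

Their agree set is an intersection of closed sets, so the kept rows are consistent. This proves $val(\mathcal G)^m\le\mu$, and also the last assertion of the proposition.

**Colors.** Let $T'$ be a consistent sub-table with $|T'|=\mu|T|$, and fix a completion. The *color* of a row of $T'$ is the restriction of its completion to $N$. We use two facts.

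(i) Rows of $T'$ that have the same positions and labels, except at one index $i$, have the same color. Indeed, they agree on $P_i\setminus N$, whose closure contains $N$.

(ii) Distinct rows of $T'$ with the same $\boldsymbol\omega$ have different colors. Otherwise their completions would agree on $Z\cup N$, and hence on $B$.

**A random walk.** Define partitions $\rho_0,\dots,\rho_{k+1}$ of $\Omega$ as follows, all unlisted classes being singletons.

- $\rho_0$ has a class $\{(e,0):e\text{ at }u\}$ for each left vertex $u$.
- For $1\le i\le k$, $\rho_i$ has a class $\{(e,i-1),(e,i)\}$ for each edge $e$.
- $\rho_{k+1}$ has a class $\{(e,k):e\text{ at }v\}$ for each right vertex $v$.

Two rows are *$i$-equivalent* if their vectors $\boldsymbol\omega$ are componentwise $\rho_i$-equivalent and, in addition, they have the same $a$ (for $i\le k$) or the same $k$-th label (for $i=k+1$).

For $1\le i\le k$, such rows can differ only in their $i$-th position and label. For $i=0$, they can differ only in their first position. The same holds for $i=k+1$, because replacing $(e,k)$ by $(e',k)$ changes all $d_1,\dots,d_k$ by the same amount. By (i), equivalent rows of $T'$ have the same color.

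Choose a row $x_0$ uniformly in $T$. For $i=0,\dots,k+1$, choose $x_{i+1}$ uniformly in the $i$-class of $x_i$. We claim that
$$\Pr[x_0,\dots,x_{k+2}\in T']\ge\mu^{k+3}.\tag{1}$$
Let $p_i(y)$ be the fraction of the $i$-class of $y$ that lies in $T'$. Let $y_0,\dots,y_{k+2}$ be the analogous walk in which every choice is uniform among the eligible rows of $T'$. Each $y_i$ is uniform in $T'$, so $\mathbb E[1/p_i(y_i)]\le|T|/|T'|=1/\mu$. Jensen's inequality gives $\mathbb E\ln p_i(y_i)\ge\ln\mu$. Applying it again, the probability in (1) is
$$\mu\,\mathbb E\prod_{i=0}^{k+1}p_i(y_i)\ \ge\ \mu\exp\sum_{i=0}^{k+1}\mathbb E\ln p_i(y_i)\ \ge\ \mu^{k+3}.$$

**The upper bound.** In the walk $(x_i)$, the $m$ components of $\boldsymbol\omega$ move independently, and the initial $a$ is uniform and independent of them. Say that a component *crosses* if it starts with $j=0$ and each of the steps $\rho_1,\dots,\rho_k$ increases $j$. This has probability $\theta$. So no component crosses with probability $(1-\theta)^m$.

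Otherwise, condition on the index of the first crossing component and on the full trajectories of all other components. The crossing component starts at $(e',0)$, moves to $(e,0)$, reaches $(e,k)$, and ends at $(e'',k)$. Here $(e',e,e'',a)$ is distributed as in Lemma 5.

The row $x_0$ is determined by $e'$ and $a$. Let $\chi_{u,e'}(a)$ be its color, if it lies in $T'$. The $\Gamma$-coordinate of $x_{k+2}$ is $b-c_{e''}+\gamma$, where $b=a+c_e$ and $\gamma$ is fixed by the conditioning. So $x_{k+2}$ is determined by $e''$ and $b$. Let $\chi_{v,e''}(b)$ be its color, if it lies in $T'$.

These maps are injective by (ii). If the walk stays in $T'$, its two ends have the same color. By Lemma 5, this has conditional probability at most $2\,val(\mathcal G)$. Together with (1), this proves the upper bound. □

**Proof of Theorem 2.** Lemma 7 gives a flat obstruction; let $S=U\setminus N$. Choose $m$ with $(1-\theta)^m\le\varepsilon^{k+3}/2$, and then put $\eta=\min(\varepsilon/m,\varepsilon^{k+3}/4)$. Proposition 4 maps games of value at least $1-\eta$ to tables of error at most $\varepsilon$. It maps games of value at most $\eta$ to tables of error at least $1-\varepsilon$. Item 1 follows from the Unique Games Theorem, and item 2 from Lemma 6. □

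### 6.3 Faithful Classes and the Optimal Loss

**Corollary 1.** *A scheme is faithful, whatever $\mathcal R$ is, in each of these cases: (a) every left-hand side is a single attribute; (b) every left-hand side is a key of $U$; (c) every attribute is the right-hand side of at most one dependency of $FD$.*

*Proof.* By Lemma 7, it suffices to exclude a flat obstruction. In such an obstruction $N\ne\emptyset$. Put $C=\bigcap_iP_i$.

In case (a), unions of closed sets are closed, so $Z\cup N=Z\cup C$ is closed. In case (b), every $P_i$ equals $U$, so $Z\cup N=U$.

In case (c), list $N$ in the order in which it is derived from $P_1\setminus N$. For $A\in N$, every $P_i\setminus N$ derives $A$ by the same dependency $X\to A$, so $X\subseteq C$. Thus $X$ consists of attributes of $C\setminus N\subseteq Z$ and of earlier members of $N$. By induction $N\subseteq Z$, and again $Z\cup N$ is closed. □

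Case (c) includes the star schemas of [20]. It also contains a scheme on which Algorithm 1 is optimal.

**Proposition 5.** *Let $FD=\{A_1K_1\to A_2,\ A_2K_2\to A_3,\ A_3K_3\to A_1\}$, with unrestricted nulls. Given the Unique Games Theorem, there is $c>0$ such that, for all small $\varepsilon>0$, it is NP-hard to find a consistent $1-c/\log(1/\varepsilon)$ fraction of the rows of a table of error at most $\varepsilon$.*

*Proof.* Guruswami and Zhou [10] derive from Unique Games the same statement for lists of Horn clauses with at most three literals, with "satisfiable" in place of "consistent". At the cost of a factor of two, we may write every clause as $x\wedge y\to z$, allowing constants $\top$ and $\bot$. For each clause, create these six rows.

| $K_1$ | $K_2$ | $K_3$ | $A_1$ | $A_2$ | $A_3$ |
|---|---|---|---|---|---|
| $x$ | $y$ | $z$ | 1 | | |
| $z$ | $\top$ | $z$ | | 1 | |
| $\top$ | $z$ | $z$ | | | 1 |
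| $\top$ | | | 1 | 1 | |
| | $\top$ | | | 1 | 1 |
| $\bot$ | | | 1 | 0 | |

A completion determines partial functions $g_i$ with $A_{i+1}=g_i(A_i,K_i)$, indices taken modulo 3. Declare $x$ true when $g_1(1,x)=g_2(1,x)=1$. The last three rows make $\top$ true and $\bot$ false. If $x$ and $y$ are true, the first row gives $g_3(1,z)=1$, and the next two make $z$ true.

Conversely, given a satisfying assignment, let each $g_i(1,x)$ be the truth value of $x$. Put $g_2(0,\cdot)=0$, $g_2(2,\cdot)=g_3(0,\cdot)=1$, $g_1(0,\top)=2$, and $g_1(0,x)=1$ for $x\ne\top$. Fill missing $K$-values with $\top$. These functions complete all six rows of each clause.

So a set of clauses is satisfiable exactly when its rows are consistent. Deleting a fraction $\xi$ of the rows affects at most a fraction $6\xi$ of the clauses, and a satisfying assignment of the others can be found in polynomial time. □

## 7 Related Work

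### 7.1 Repairs and the m-Chase

For tables without nulls, Livshits, Kimelfeld and Roy [21] classify the exact computation of a minimum deletion repair, and observe that it can always be approximated within a factor of two. Kimelfeld and Livshits [17] classify optimal update repairs for unary dependencies. Our error is the $g_3$ measure of Kivinen and Mannila [18], extended to sets of dependencies and to nulls. Theorem 1 excludes every constant-factor approximation of it on schemes that are not faithful. Theorem 2 also limits cleaning methods that modify values, because the rows they leave unchanged must be consistent.

The m-Chase is due to Laurent and Spyratos [19, 20] and rests on partition semantics [6]. Atzeni and De Bernardis [2] studied a related weakening of the weak instance model. Ginsburg and Zaiddan [9] and Hull [12] showed that hiding a column can create constraints not expressible by functional dependencies; the dependencies of Figure 1 are the classical example. To our knowledge, the equivalence between faithfulness and robust answering has not appeared before.

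### 7.2 Robust Satisfiability and Techniques

Zwick [24] initiated the study of robust satisfiability, and Guruswami and Zhou [10] proved the logarithmic lower bound for Horn clauses. Proposition 2 is a counterpart of the Horn algorithms for unbounded domains. Barto and Kozik [3] proved that, unless P = NP, a constraint problem over a fixed finite domain is robustly solvable exactly when its unsatisfiability is definable in Datalog. That criterion does not carry over to tables: the full chase is a Datalog computation for every scheme, including the hard ones.

Several of our tools come from elsewhere. Encoding a unique game by separating the labels of each vertex follows Steurer and Vishnoi [23]. Lemma 5 is min-wise sampling [4]. The connectors adapt Jónsson's construction for representing lattices by partitions [13]. Inequality (1) is a weighted form of a counting lemma of Katz and Tao [14].

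## 8 Concluding Remarks and Future Work

Under the stated complexity assumptions, coherent and robust answers can be computed in polynomial time exactly on the schemes where propagating constants detects every inconsistency.

The results bear on the three applications proposed in [19]. For *universal relation interfaces*, Definition 5 tells a designer on which side a scheme lies. For *explanations*, a table far from consistency always has a short certificate of inconsistency on a faithful scheme, and may have none on any other. For *data quality*, Theorem 2 shows that, with unrestricted nulls on an unfaithful scheme, no polynomial-time measure separates almost clean tables from almost entirely inconsistent ones, unless P = NP.

Two questions remain open. Our lower bound for arbitrary $\mathcal R$ uses repeated rows, so we claim the dichotomy for duplicate-free tables only when nulls are unrestricted. Also, Proposition 5 shows that the logarithmic loss is necessary for one faithful scheme, but we have not determined the best loss for each.
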